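# The Exact Limit of Message-Passing Guarantees on Coarsened Geometric Graphs

Claude

*Autonomous unpublished manuscript*

Joly and Keriven bounded the error of message-passing on a coarsened graph by the Restricted Spectral Approximation (RSA) constant of the coarsening. Their result leaves open how small this error can be made when the supernodes, their weights, the reduction matrix and the coarse propagation matrix are all chosen optimally.

We determine this optimum asymptotically on random geometric graphs. In dimension $d$, with connection radius $h$, allow $h^{-\alpha}$ supernodes and let each node belong to at most $s$ of them. The optimal squared relative error is a staircase: away from its jumps, it converges to $(d+1-\lfloor s(1+\alpha)\rfloor)/(d-1)$, truncated to $[0,1]$. In the plane, a coarsening with disjoint supernodes that compresses by much more than the average degree has the same worst-case error as the zero output. On the other hand, three supernodes per node give a nontrivial guarantee in every dimension, with a coarsened graph whose size does not depend on the original one.

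## 1 Introduction

Graph coarsening replaces a graph on $N$ nodes by a graph on $n$ supernodes, on which a Graph Neural Network (GNN) is cheaper to run. The basic operation of a GNN is multiplication by a propagation matrix $S$, so the small graph should reproduce this operation on smooth signals.

**Message-passing guarantees.** For a coarsening matrix $Q$, Joly and Keriven [1] propagate with $S_c^{\rm MP}=QSQ^+$. For $x$ in a low-frequency eigenspace $\mathcal R$ of a Laplacian $L$, they prove

$$\|Sx-Q^+S_c^{\rm MP}Qx\|_L\le \epsilon_{L,Q,\mathcal R}\,(C_S+C_\Pi)\,\|x\|_L, \tag{1}$$

where $\epsilon_{L,Q,\mathcal R}$ is the RSA constant of Loukas [2] and $C_S,C_\Pi$ are operator norms. They illustrate (1) on a planar random geometric graph. They consider only *well-mapped* coarsenings, in which each node has a single supernode, and note that learned coarsenings may violate this condition.

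One could try to improve (1) with a better partition, better weights, another propagation matrix, or overlapping supernodes. We ask: **what is the smallest error that all these changes together can achieve?**

**Contribution.** We answer this question for random geometric graphs in every dimension $d\ge2$, with the **exact constant**. The lower bound holds for every computation on the coarsened graph, linear or not, whose output is lifted back to the nodes. The matching construction has nonnegative lifting weights and works at all depths simultaneously. Between the jumps of the staircase, even polynomially many more supernodes bring no improvement.

**Related Work.** Upper bounds on the spectral error of particular coarsening algorithms appear in [2, 3]. The closest work is that of Joly, Keriven and Roumy [4], who minimize the RSA constant over the reduction matrix for a fixed lifting. We also minimize over the lifting, and compute the value of the minimum. To our knowledge, this value was not known. The later CoRe-GNN [5] keeps one branch at full resolution, so it is outside our model. In multigrid, the large energy of piecewise constant interpolation is well known and motivates smoothed aggregation [6]. Our lower bound must also cover supernodes of arbitrary shape, and shape turns out to matter.

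Several tools come from analysis. The null Lagrangian inequality that we use appears, for corank one, in Lin's proof that $x/|x|$ minimizes energy [7]. The same method gives the polycrystal bound of Avellaneda, Cherkaev, Lurie and Milton [8], attained in the uniaxial case by Schulgasser's sphere assemblage [9]. For $d=3$, our intermediate constant corresponds to a degenerate limit of that bound. Our construction iterates the assemblage and ends with a skeleton projection in the manner of Federer and Fleming [10]. Other Sobolev maps with low-rank gradients are built in [11]. To turn a bound on the *number* of supernodes into a bound on a *rank*, we use a multiscale argument inspired by Jones [12], with an estimate of Dorronsoro [13]. The passage from graphs to functions follows [14, 15].

**Outline.** Sec. 2 defines the optimal error. Sec. 3 states the results and sketches the arguments, and Sec. 4 specializes them. Complete proofs are in App. A.

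**Notations.** We write $\|x\|_L=\sqrt{x^\top Lx}$. The symbol $|\cdot|$ denotes the Euclidean norm, the Frobenius norm or Lebesgue measure. The $j$-th largest singular value is $\sigma_j$, and $\preceq$ is the semidefinite order. We set $\Omega=(0,1)^d$, and $H^1$ is the usual Sobolev space. The unit ball has volume $v_d$, and $c_d=\int_{|z|\le1}z_1^2\,dz=v_d/(d+2)$. Constants $c,C>0$ do not depend on $N$.

## 2 Background on Graph Coarsening

**Random geometric graphs.** Fix $d\ge2$. Draw $\xi_1,\dots,\xi_N$ independently and uniformly in $\Omega$, and connect distinct points at distance at most $h=h_N$. Throughout,

$$h\to0,\qquad Nh^d/\log N\to\infty .$$

Let $A$ and $D$ be the adjacency and degree matrices. For a fixed $\delta_0\ge0$, define

$$S=I-M^{-1/2}(D-A)M^{-1/2},\qquad L=(1+\delta)I-S,\qquad \delta=\delta_0h^2 .$$

We allow two choices of $M$. The choice $M=D+I$ gives the GCN matrix and the shifted Laplacian of [1], whose synthetic experiment has $\delta/h^2=0.4$. The choice $M=v_dNh^dI$ with $\delta_0=0$ gives a multiple of the combinatorial Laplacian. We fix an orthonormal eigenbasis of $L$, ordered by increasing eigenvalue, and let $\mathcal R_K$ be the span of its first $K$ vectors.

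**Liftings.** We describe a coarsening by the matrix that returns coarse signals to the nodes.

**Definition 1.** A *lifting with overlap $s$* is a matrix $U\in\mathbb R^{N\times n}$ with at most $s$ nonzero entries in each row, such that $\ker L\subset\operatorname{range}U$. Set

$$\epsilon_K(U)=\sup_{x\in\mathcal R_K,\ \|x\|_L\le1}\ \min_{y\in\mathbb R^n}\|x-Uy\|_L,\qquad \epsilon^\star(n,s,K)=\inf_U\epsilon_K(U).$$

These numbers lie in $[0,1]$ and are nondecreasing in $K$. Weights may have any sign, and supernodes need not be connected. The kernel condition is void when $\delta_0>0$.

**Example 1.** Let $Q$ be a well-mapped coarsening such that $\Pi=Q^+Q$ preserves $\ker L$, as assumed in [1]. On a connected graph, $\ker L$ is zero or is spanned by a positive vector. The nonnegative matrix $Q$ cannot annihilate that vector, so $\Pi$ fixes it. Thus $Q^+$ is a lifting with overlap $1$, and $\epsilon_{L,Q,\mathcal R_K}\ge\epsilon^\star(n,1,K)$.

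The number $\epsilon_K(U)$ is the RSA constant for the best reduction matrix, as in [4]. It is also the best message-passing error.

**Proposition 1.** *Assume that $S$ is invertible on $\mathcal R_K$. For every depth $k\ge0$ and every map $\Phi:\mathcal R_K\to\mathbb R^n$,*

$$\sup_{x\in\mathcal R_K,\ \|S^kx\|_L\le1}\|S^kx-U\Phi(x)\|_L\ \ge\ \epsilon_K(U).$$

*There are matrices $P\in\mathbb R^{n\times N}$ and $S_c\in\mathbb R^{n\times n}$ such that $\Phi(x)=S_c^kPx$ gives equality for all $k$.*

For fixed $K$, the eigenvalues of $S$ on $\mathcal R_K$ are $1-O(h^2)$ by Lemma 3. The assumption therefore holds with probability tending to one, also when $K$ grows slowly.

## 3 Optimal Message-Passing on coarsened graphs

### 3.1 A staircase law

Our main result is the following.

**Theorem 1.** *Fix $s\ge1$ and $\alpha\ge0$, with either $\alpha=0$ or $s(1+\alpha)\notin\mathbb N$. Let $n\to\infty$ with $\log n/\log(1/h)\to\alpha$. If $K\to\infty$ slowly enough, then in probability*

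$$\epsilon^\star(n,s,K)^2\ \longrightarrow\ \begin{cases}1&\text{if } s(1+\alpha)<3,\\[2pt] \dfrac{d+1-\lfloor s(1+\alpha)\rfloor}{d-1}&\text{if } 3\le s(1+\alpha)<d+1,\\[6pt] 0&\text{if } s(1+\alpha)\ge d+1.\end{cases}$$

*The lower bound holds for every sequence $K\to\infty$.*

The two resources $n$ and $s$ enter through one quantity, which we call the **capacity**:

$$\mathcal C=n^sh^{1-s}.$$

To see why, suppose that the rows of $U$ sum to one, and lift a vector-valued coarse signal. Its values lie on at most $n^s$ affine subspaces of dimension $s-1$. In a bounded region, these are covered by $O(\mathcal C)$ balls of radius $h$. When $h^{-m}\ll\mathcal C\ll h^{-m-1}$, this is enough to fill $m$ dimensions at the resolution of the graph, but not $m+1$.

### 3.2 A lower bound for all coarsenings

**Theorem 2.** *Let $1\le m<d$ be an integer, and suppose that $\mathcal C\le h^{-\beta}$ for some fixed $\beta<m+1$. If $K\to\infty$, then*

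$$\epsilon^\star(n,s,K)^2\ge\frac{d-m}{d-1}-o_{\mathbb P}(1).$$

*For $d=2$ and $m=1$, it suffices that $\mathcal C=o(h^{-2})$.*

*Sketch of proof.* An error $\epsilon<1$ produces lifted signals that converge to the coordinate functions, with energy inflated by at most $1/(1-\epsilon^2)$. Their image is small. A counting argument shows that, around most points, there is a scale at which this map is nearly affine of rank at most $m$. A null Lagrangian then forces an inflation of at least $(d-1)/(m-1)$. See App. A.3. ∎

### 3.3 Coarsenings that attain the bound

**Theorem 3.** *Let $2\le m\le d$ be an integer. Suppose that $n\to\infty$ and $\mathcal Ch^m\to\infty$. For every fixed $K$,*

$$\epsilon^\star(n,s,K)^2\le\frac{d-m}{d-1}+o_{\mathbb P}(1).$$

*The liftings can be taken of the form $M^{1/2}W$, where $W$ is nonnegative and its rows sum to one.*

*Sketch of proof.* Pack the domain with small balls and project each one radially onto its boundary. In dimension $j\ge3$, this removes one dimension and multiplies the energy by $(j-1)/(j-2)$. Repeating at finer scales reaches dimension $m$, with total factor $(d-1)/(m-1)$. We then quantize the image to accuracy $o(h)$, which has negligible cost on the graph. See App. A.4. ∎

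*Proof of Theorem 1.* Let $m$ be $\lfloor s(1+\alpha)\rfloor-1$, truncated to $[1,d]$. We have $\mathcal C=h^{-(s(1+\alpha)-1)+o(1)}$, so Theorem 2 applies if $m<d$. Theorem 3 applies if $m\ge2$; when $\alpha=0$, this uses $n\to\infty$. The remaining bounds are $0\le\epsilon^\star\le1$. A diagonal argument and monotonicity in $K$ extend Theorem 3 to slowly growing $K$. ∎

## 4 Examples

**Low dimensions.** The table gives the limit of $(\epsilon^\star)^2$. Each column can be reached either by adding supernodes or by adding overlap.

| Well-mapped, $n=h^{-\alpha}$ | $\alpha<2$ | $2<\alpha<3$ | $3<\alpha<4$ | $4<\alpha<5$ |
|---|---|---|---|---|
| **Overlapping, $n=h^{-o(1)}\to\infty$** | $s\le2$ | $s=3$ | $s=4$ | $s=5$ |
| $d=2$ | $1$ | $0$ | $0$ | $0$ |
| $d=3$ | $1$ | $1/2$ | $0$ | $0$ |
| $d=4$ | $1$ | $2/3$ | $1/3$ | $0$ |
| $d=5$ | $1$ | $3/4$ | $1/2$ | $1/4$ |

For well-mapped coarsenings, the error leaves $1$ at the exponent $\alpha=2$ in every dimension, and reaches $0$ at $\alpha=d$.

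**The plane.** For the graph model used in [1], the threshold is sharp up to constant factors.

**Corollary 1.** *Let $d=2$.*

*i) If $nh^2\to0$ and $K\to\infty$, then $\epsilon^\star(n,1,K)\to1$ in probability.*

*ii) If $nh^2\to\infty$ and $K$ is fixed, there is a well-mapped coarsening $Q$ with at most $n$ supernodes such that $\epsilon_{L,Q,\mathcal R_K}\to0$ in probability.*

The average degree is of order $Nh^2$. When the compression factor $N/n$ is much smaller than this, the RSA constant in (1) can already be made to vanish. When it is much larger, no well-mapped coarsening beats the zero output in the worst case, whatever its propagation matrix. By Theorems 2 and 3, overlap two moves the threshold from $n\asymp h^{-2}$ to $n\asymp h^{-1/2}$. With overlap three, any $n\to\infty$ suffices.

## 5 Conclusion

On random geometric graphs, the best guarantee of the form (1) is set by the number of dimensions that the lifting can fill. We have computed it, and shown how overlap and size substitute for each other.

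The result concerns the norm $\|\cdot\|_L$ used in [1], with a shift $\delta=O(h^2)$. It does not give a lower bound on Euclidean error or on classification loss. The optimal $P$ and $S_c$ in Proposition 1 may be dense. For $d\ge3$, we leave open the behavior at the jumps, and the optimal intermediate values when the reduction must be the Moore–Penrose inverse. The lower bound applies to that reduction as well.

## A Proofs

### A.1 Proof of Proposition 1

The inequality holds because $S^k$ maps $\mathcal R_K$ onto itself. If $\epsilon_K(U)=1$, equality holds with $P=0$.

Otherwise, define $\Pi$ as the identity on $\ker L$, and on $(\ker L)^\perp$ as the $L$-orthogonal projection onto $\operatorname{range}U\cap(\ker L)^\perp$. Write $\Pi=UP$. If $x\in\mathcal R_K$ and $Px=0$, then $\|x\|_L\le\epsilon_K(U)\|x\|_L$. Hence $x\in\ker L$ and $x=\Pi x=0$. So $P$ is injective on $\mathcal R_K$, and some matrix $S_c$ satisfies $S_cPx=PSx$ there. Then $US_c^kPx=\Pi S^kx$, which is a best approximation of $S^kx$ in $\operatorname{range}U$. ∎

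### A.2 From graphs to functions

From now on we write signals as $x=M^{1/2}u$, and express $\mathcal R_K$ in the variable $u$. Define

$$E_N(u)=\frac{\sum_{i,j}A_{ij}|u_i-u_j|^2}{c_dN^2h^{d+2}},\qquad \|u\|_N^2=\frac{u^\top Mu}{v_dN^2h^d},\qquad \mathcal E_N(u)=E_N(u)+\gamma\|u\|_N^2,$$

where $\gamma=2v_d\delta_0/c_d$. Then $\|x\|_L^2$ is proportional to $\mathcal E_N(u)$. Let $\nu_1\le\nu_2\le\cdots$ be the eigenvalues of $E_N$ relative to $\|\cdot\|_N^2$, with normalized eigenvectors $u^{(k)}$, and put $\nu_{N+1}=\infty$. The eigenvalues of $S$ are $1-c_dh^2\nu_k/(2v_d)$. For a function $f$, set $\bar f=(f(\xi_i))_i$ and $\mathcal E(f)=\int_\Omega(|\nabla f|^2+\gamma f^2)$.

**Lemma 1.** *Almost surely, for large $N$, there are a map $T:\Omega\to\{1,\dots,N\}$ with $\sup_x|\xi_{T(x)}-x|=o(h)$ and a linear map $u\mapsto\tilde u\in H^1(\Omega)$ such that, uniformly in $u$:*

*i) $\|u\|_N^2=\int w_N(u\circ T)^2$, where $c\le w_N\le C$ and $w_N\to1$ pointwise;*

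*ii) $\|\tilde u-u\circ T\|_{L^2}^2\le Ch^2E_N(u)$;*

*iii) $\int_\Omega|\nabla\tilde u|^2\le CE_N(u)$ and $\int_{(h,1-h)^d}|\nabla\tilde u|^2\le(1+o(1))E_N(u)$;*

*iv) $E_N(u)\le Ch^{-2}\|u\|_N^2$.*

*Proof.* Divide $\Omega$ into cubes of side $a=o(h)$, with $Na^d/\log N\to\infty$. By the Chernoff bound and Borel–Cantelli, they all contain $(1+o(1))Na^d$ points. Split each cube into parts of equal volume, one for each of its points. This defines $T$, whose fibers have volume $(1+o(1))/N$. All degrees are of order $Nh^d$, and they equal $(1+o(1))v_dNh^d$ in $(h,1-h)^d$. This gives i) and iv).

Extend $v=u\circ T$ across the faces of $\Omega$ by even reflection. Put $r=h-2\sqrt d\,a$. Let $\tilde u$ be the convolution of $v$ with the probability density $(1-|z|^2/r^2)_+/(2c_dr^d)$. Then

$$\nabla\tilde u(x)=\frac1{c_dr^{d+2}}\int_{|z|\le r}z\,\big(v(x+z)-v(x)\big)\,dz .$$

With $\varrho(x)=\int_{|z|\le r}|v(x+z)-v(x)|^2dz$, Cauchy–Schwarz gives

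$$|\nabla\tilde u|^2\le\varrho/(c_dr^{d+2}),\qquad|\tilde u-v|^2\le Cr^{-d}\varrho .$$

Points of $\Omega$ at distance at most $r$ are sent by $T$ to equal or adjacent nodes. Therefore $\int_{(h,1-h)^d}\varrho\le(1+o(1))c_dh^{d+2}E_N(u)$. Folding back into $\Omega$ does not increase distances, so the same bound holds on $\Omega$ with an extra factor $3^d$. This gives ii) and iii). ∎

In particular, $E_N$ vanishes only on constants, so the graph is connected.

**Lemma 2.** *For every bounded $f\in H^1(\Omega)$, we have $E_N(\bar f)\to\int|\nabla f|^2$ and $\|\bar f\|_N^2\to\int f^2$ in probability.*

*Proof.* The second limit follows from the degree estimates and the law of large numbers. If $f$ is smooth on $\bar\Omega$, Taylor's formula gives $\mathbb EE_N(\bar f)\to\int|\nabla f|^2$. The kernel of this U-statistic is at most $Ch^{-d}\mathbf 1_{|x-y|\le h}$, so its variance is $O(N^{-1}+N^{-2}h^{-d})$.

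For any $f\in H^1$, convexity of $\Omega$ gives $\int_{x,x+z\in\Omega}|f(x+z)-f(x)|^2dx\le\int_\Omega|z\cdot\nabla f|^2$. Hence $\mathbb EE_N(\bar f)\le\int|\nabla f|^2$. Density of smooth functions, Markov's inequality and the triangle inequality for $\sqrt{E_N}$ conclude. ∎

We use Lemma 2 only for a countable family of deterministic functions. Every subsequence thus has a further subsequence on which all these limits hold almost surely. It suffices to prove the theorems along such a subsequence, and **we argue deterministically from now on**. By polarization, the limits are uniform on bounded subsets of the span of finitely many of these functions.

**Lemma 3.** *i) We have $\nu_2\ge c$, and $\nu_{K+1}\to\infty$ whenever $K\to\infty$.*

*ii) Fix $k$. Then $\nu_k$ is bounded. For every $\eta>0$ there is $p$ such that, for all large $N$, some polynomial $f$ of degree at most $p$ satisfies $E_N(u^{(k)}-\bar f)+\|u^{(k)}-\bar f\|_N^2\le\eta$.*

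*Proof.* i) Divide $\Omega$ into $t^d\le K$ equal cubes. Some nonzero $u\in\mathcal R_{K+1}$ has $\tilde u$ of mean zero on each cube. Poincaré's inequality and Lemma 1 give $\|u\|_N^2\le C(t^{-1}+h)^2E_N(u)$. Hence $\nu_{K+1}\ge c(t^{-1}+h)^{-2}$.

ii) Boundedness follows from the min-max principle and Lemma 2. Suppose that the second claim fails. Along a subsequence, it then fails for degrees $p_N\to\infty$. By Lemma 1 and Rellich's theorem, we may assume that $\nu_k\to\nu$, that $\tilde u^{(k)}\to u$ weakly in $H^1$, and that $u^{(k)}\circ T\to u$ in $L^2$. Then $\int u^2=1$ and $\int|\nabla u|^2\le\nu$. For a fixed polynomial $f$, the eigenvalue equation gives

$$E_N(u^{(k)}-\bar f)+\|u^{(k)}-\bar f\|_N^2\ \longrightarrow\ (\nu+1)\Big(1-2\int uf\Big)+\|f\|_{H^1}^2 .$$

As $f\to u$ in $H^1$, the right side tends to $\int|\nabla u|^2-\nu\le0$. This is a contradiction. ∎

### A.3 Proof of Theorem 2

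We first show that maps with a small image need a large energy to approximate the identity.

**Proposition 2.** *Let $1\le m<d$. Let $G_k$ be bounded in $H^1(\Omega;\mathbb R^d)$ and converge to the identity in $L^2$. Suppose that $|\{G_k\notin Z_k\}|\to0$, where $Z_k$ is a union of $J_k$ balls of radius $\rho_k\to0$. Assume either that $J_k\le\rho_k^{-\beta}$ with $0<\beta<m+1$, or that $d=2$ and $J_k\rho_k^2\to0$. Then*

$$(m-1)\liminf_k\int_\Omega|\nabla G_k|^2\ge d(d-1).$$

*In particular, no such sequence exists for $m=1$.*

*Proof.* Pass to a subsequence that attains the lower limit. We use the decomposition lemma [16, Lemma 1.2]: a bounded sequence in $H^1(\Omega;\mathbb R^d)$ has a subsequence $G_k$ for which there are $G_k'\in H^1$, with $|\nabla G'_k|^2$ equi-integrable and

$$|\{G'_k\ne G_k\text{ or }\nabla G_k'\ne\nabla G_k\}|\to0 .$$

The energy of $G_k'$ exceeds that of $G_k$ by at most $o(1)$. The maps $G_k'$ converge to the identity in measure, hence in $L^2$ by the Poincaré and Rellich theorems. We may therefore assume that $|\nabla G_k|^2$ is equi-integrable. We often drop the index $k$.

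**Step 1: a null Lagrangian.** For a $d\times d$ matrix $B$, let

$$\mathcal N(B)=(\operatorname{tr}B)^2-\operatorname{tr}(B^2),\qquad q(B)=(m-1)|B|^2-\mathcal N(B).$$

If $B$ has rank at most $m$, list its nonzero complex eigenvalues as $\mu_1,\dots,\mu_m$, padding with zeros. Schur's inequality gives

$$\mathcal N(B)=\sum_{i\ne j}\mu_i\mu_j\le(m-1)\sum_i|\mu_i|^2\le(m-1)|B|^2 .$$

Comparing an arbitrary $B$ with its singular value truncation of rank $m$, we obtain

$$q(B)\ge-C\sigma_{m+1}(B)\,|B| . \tag{2}$$

For $u\in H^1$, we have $\mathcal N(\nabla u)=\operatorname{div}(u\operatorname{div}u-(u\cdot\nabla)u)$ in distributions. Let $\Gamma$ be a cube, let $0\le\chi\in C_c^\infty(\Gamma)$, and let $a$ be affine with gradient $B$. Expanding around $B$ and integrating by parts with $u=G-a$ gives

$$\Big|\int\chi\big(\mathcal N(\nabla G)-\mathcal N(B)\big)\Big|\le\mathrm{Rem},\qquad\int\chi\big(|\nabla G|^2-|B|^2\big)\ge-\mathrm{Rem}, \tag{3}$$

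where

$$\mathrm{Rem}=C\|\nabla\chi\|_\infty\|G-a\|_{L^2(\Gamma)}\big(\|\nabla G\|_{L^2(\Gamma)}+|B||\Gamma|^{1/2}\big).$$

Take $\Gamma=\Omega$ and $a(x)=x$. Then $\int\chi\,\mathcal N(\nabla G_k)\to d(d-1)\int\chi$. By equi-integrability, $\int_\Omega\mathcal N(\nabla G_k)\to d(d-1)$. It remains to prove that $\liminf\int q(\nabla G_k)\ge0$. Steps 2 to 4 do so when $J_k\le\rho_k^{-\beta}$.

**Step 2: affine approximation.** For a dyadic cube $\Gamma$ of side $\ell_\Gamma$, let $G_\Gamma$ be the mean of $G$ on $\Gamma$. Let $a_\Gamma$ be its best affine approximation in $L^2(\Gamma)$, with gradient $B_\Gamma$, and set

$$e(\Gamma)=\ell_\Gamma^{-1}|\Gamma|^{-1/2}\|G-a_\Gamma\|_{L^2(\Gamma)} .$$

Poincaré's inequality gives $|B_\Gamma||\Gamma|^{1/2}\le C\|\nabla G\|_{L^2(\Gamma)}$. We also have the estimate of [13],

$$\sum_\Gamma e(\Gamma)^2|\Gamma|\le C\int_\Omega|\nabla G|^2 . \tag{4}$$

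To check it, expand $G$ in a cosine series with coefficients $\hat G_\omega$, and split the series at $|\omega|=2^j$. Approximate the high part by zero, and the low part by the second-order Poincaré inequality. The cubes of side $2^{-j}$ then contribute at most $C\sum_\omega|\hat G_\omega|^2\min(4^j,4^{-j}|\omega|^4)$. Summing over $j$ gives (4).

**Step 3: a small image forces a low rank.** Fix $\eta\in(0,1)$. Call a dyadic cube *degenerate* if $e(\Gamma)\le\eta^2$ and $\sigma_{m+1}(B_\Gamma)\le\eta$. We claim that the set of points in no degenerate cube has measure tending to zero.

Fix $\Lambda\ge1$ and put $\theta=(m+1-\beta)/2$. Let $b$ be a power of two, chosen below in terms of $d,\Lambda,\eta,\theta$. Put $\zeta=\min(\eta^2,b^{-d/2-1})$ and $R=\Lambda/\zeta^2$. Call a dyadic cube *rough* if $e(\Gamma)>\zeta$. Let $X$ be the set of Lebesgue points $x$ of $G$ such that:

- $x$ lies in no degenerate cube;
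- $G(x)\in Z$;
- the mean of $|\nabla G|$ is at most $\Lambda$ on every dyadic cube containing $x$;
- $x$ lies in at most $R$ rough cubes.

By the dyadic maximal inequality and (4), the last three conditions exclude measure at most $C/\Lambda+o(1)$. Since $\Lambda$ is arbitrary, it suffices to show that $|X|\to0$.

For $x\in X\cap\Gamma$, summing Poincaré's inequality over the dyadic cubes between $\Gamma$ and $x$ gives $|G(x)-G_\Gamma|\le C\Lambda\ell_\Gamma$, with $C=C(d)$. Let $y$ be the center of a ball of $Z$, and put $X_y=\{x\in X:|G(x)-y|\le\rho\}$. Choose $j_0$ with $b^{-j_0-1}<\rho\le b^{-j_0}$. The $b$-adic cubes of levels $0,\dots,j_0$ that meet $X_y$ form a tree. Each of them satisfies

$$|G_\Gamma-y|\le(C\Lambda+1)\ell_\Gamma .$$

Consider a cube $\Gamma$ of the tree that is not rough. It is not degenerate, so $\sigma_{m+1}(B_\Gamma)>\eta$. If $\Gamma'$ is one of its children in the tree, with center $x'$, then

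$$|G_{\Gamma'}-a_\Gamma(x')|\le b^{d/2}\zeta\ell_\Gamma\le\ell_{\Gamma'},\qquad\text{so}\qquad|a_\Gamma(x')-y|\le(C\Lambda+2)\ell_{\Gamma'} .$$

Project these centers onto the span of the first $m+1$ right singular vectors of $B_\Gamma$. The projections form a set of diameter at most $2(C\Lambda+2)\ell_{\Gamma'}/\eta$. By comparing volumes, $\Gamma$ has at most $C_1b^{d-m-1}$ children in the tree, where $C_1=C_1(d,\Lambda,\eta)$ **does not depend on $b$**. Choose $b$ such that $C_1\le b^\theta$.

A rough cube has at most $b^d$ children, and each branch contains at most $R$ rough cubes. A walk from the root that picks a child uniformly at each step therefore reaches any given leaf with probability at least $b^{-dR}b^{-(d-m-1+\theta)j_0}$. The number of leaves is at most the inverse of this number. Each leaf has volume $b^{-dj_0}$, so

$$|X_y|\le b^{dR}(b\rho)^{m+1-\theta}.$$

Summing over at most $\rho^{-\beta}$ centers gives $|X|=O(\rho^\theta)$. This proves the claim.

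**Step 4: summation.** The maximal degenerate cubes are disjoint. On each of them, choose $\chi_\Gamma\in C_c^\infty(\Gamma)$ with values in $[0,1]$, equal to $1$ outside a fraction $\eta$ of $\Gamma$, and with $|\nabla\chi_\Gamma|\le C/(\eta\ell_\Gamma)$. By (2) and (3),

$$\int\chi_\Gamma\,q(\nabla G)\ge-C\eta\,|\Gamma|^{1/2}\|\nabla G\|_{L^2(\Gamma)} .$$

With $\chi=\sum\chi_\Gamma$, Cauchy–Schwarz gives $\int\chi\,q(\nabla G)\ge-C\eta$. By Step 3, $|\{\chi\ne1\}|\le\eta+o(1)$. Let $k\to\infty$ and then $\eta\to0$. Equi-integrability yields $\liminf\int q(\nabla G_k)\ge0$.

**Step 5: the planar endpoint.** Suppose instead that $d=2$ and $J_k\rho_k^2\to0$. Choose $\varphi_k\in C_c^\infty(\mathbb R^2)$ with $\mathbf 1_{Z_k}\le\varphi_k\le1$ and $\int\varphi_k\to0$. Let $V_k$ be the convolution of $\varphi_k$ with $y/(2\pi|y|^2)$. Then $\operatorname{div}V_k=\varphi_k$ and $\|V_k\|_\infty\le C(\int\varphi_k)^{1/2}$. For $\chi\in C_c^\infty(\Omega)$, Piola's identity, extended to $H^1$ by smooth approximation, gives

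$$\int\chi\,\varphi_k(G_k)\det\nabla G_k=-\int\nabla\chi\cdot\operatorname{adj}(\nabla G_k)V_k(G_k)\ \longrightarrow\ 0 .$$

We have $\varphi_k(G_k)=1$ outside a set of vanishing measure, so equi-integrability gives $\int\chi\det\nabla G_k\to0$. Since $\mathcal N=2\det$, this contradicts Step 1. ∎

*Proof of Theorem 2.* Suppose that $\epsilon_K(U)\le\epsilon<1$ along a subsequence. Let $V=M^{-1/2}\operatorname{range}U$, and let $P_K$ be the spectral projection onto $\mathcal R_K$.

We claim that every $u\in\mathcal R_K$ equals $P_Kg$ for some $g\in V$ with $\mathcal E_N(g)\le\mathcal E_N(u)/(1-\epsilon^2)$. If $\gamma>0$, let $\Pi$ be the $\mathcal E_N$-orthogonal projection onto $V$. The operator $H=P_K\Pi$ on $\mathcal R_K$ is self-adjoint and bounded below by $1-\epsilon^2$. Take $g=\Pi H^{-1}u$, for which $\mathcal E_N(g)=\mathcal E_N(H^{-1}u,u)$. If $\gamma=0$, argue modulo the constants, which lie in both $V$ and $\mathcal R_K$.

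Apply the claim to $u=P_K\bar f$, for a fixed Lipschitz function $f$. By Lemmas 2 and 3, we obtain $g\in V$ with

$$\mathcal E_N(g)\le\frac{\mathcal E(f)}{1-\epsilon^2}+o(1),\qquad\|g-\bar f\|_N^2\le\frac{E_N(g-\bar f)}{\nu_{K+1}}\to0 . \tag{5}$$

Fix $t\le1/3$ with $1/t\in\mathbb N$. Use (5) for $f_0=1$ and for $f_i(x)=\operatorname{dist}(x_i,2t\mathbb Z)$, $1\le i\le d$. Call the resulting signals $g_0$ and $g=(g_1,\dots,g_d)$, and put $f=(f_1,\dots,f_d)$.

At each node, $(g_0,g)\in\mathbb R^{d+1}$ is a linear combination of at most $s$ among $n$ fixed vectors. Wherever $g_0\ne0$, the ratio $g/g_0$ therefore lies in a fixed union $Y$ of at most $n^s$ affine subspaces of dimension at most $s-1$.

Clip the coordinates of $g$ to $[-2t,2t]$, clip $g_0$ to $[1-t,1+t]$, and let $G$ be the ratio of the clipped signals. Clipping is $1$-Lipschitz, so

$$\sqrt{E_N(G)}\le\frac{\sqrt{E_N(g)}}{1-t}+\frac{2t\sqrt{d\,E_N(g_0)}}{(1-t)^2}.$$

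Since $\mathcal E(f_0)=\gamma$ and $\mathcal E(f_i)\le1+\gamma t^2$, this gives

$$E_N(G)\le\frac d{1-\epsilon^2}+Ct+o(1), \tag{6}$$

with $C$ independent of $t$. By (5), $G\circ T\to f$ in $L^2$, and clipping is active only on a set of vanishing measure. Outside that set, $G\circ T$ lies in $Y\cap[-1,1]^d$, which is covered by $O(\mathcal C)$ balls of radius $h$.

By Lemma 1, $\tilde G$ is bounded in $H^1$, converges to $f$ in $L^2$, and satisfies $|\{|\tilde G-G\circ T|>\tau h\}|\le C/\tau^2$. Let $\tau\to\infty$ slowly and set $\rho=(1+\tau)h$. Outside a set of vanishing measure, $\tilde G$ takes its values in $J=O(\mathcal C)$ balls of radius $\rho$. Here $J=o(\rho^{-\beta'})$ for a fixed $\beta'\in(\beta,m+1)$, or $J\rho^2\to0$ in the planar case.

On each cube of the grid of side $t$, the map $f$ is an affine isometry. After composing with its inverse and rescaling, Proposition 2 applies on that cube. Sum over the cubes that do not touch $\partial\Omega$, and use Lemma 1 iii) and (6):

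$$(1-2t)^d\,d(d-1)\le(m-1)\Big(\frac d{1-\epsilon^2}+Ct\Big).$$

For $m=1$ this is impossible. For $m\ge2$, letting $t\to0$ gives $\epsilon^2\ge(d-m)/(d-1)$. ∎

### A.4 Proof of Theorem 3

Put $\kappa=(d-1)/(m-1)$. For $G:\Omega\to\mathbb R^\ell$, let $\mathbf E(G)=\int_\Omega\nabla G\,\nabla G^\top\in\mathbb R^{\ell\times\ell}$.

**Proposition 3.** *Let $2\le m\le d$, let $F:\bar\Omega\to\mathbb R^\ell$ be smooth, and let $\eta>0$. There is $G\in H^1(\Omega;\mathbb R^\ell)$, with values in a finite union of convex polytopes of dimension at most $m$, such that*

$$\|G-F\|_\infty\le\eta,\qquad\mathbf E(G)\preceq\kappa\,\mathbf E(F)+\eta I .$$

*Proof.* Call a map *regular* if it is Lipschitz, and $C^1$ outside a closed null set. Let $O_j(G)$ be the open set of points that have a neighborhood mapped by $G$ into an affine $j$-plane. Define the defect

$$\Delta_j(G)=\int_{\Omega\setminus O_j(G)}|\nabla G|^2 .$$

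Triangulate the grid of side $t$ in the standard way, with $d!$ congruent simplices in each cube. Let $G^t$ be the piecewise affine interpolant of a regular map $G$. As $t\to0$, we have $G^t\to G$ uniformly, and $\nabla G^t\to\nabla G$ boundedly almost everywhere. Call a simplex *$j$-bad* if $\nabla G^t$ has rank greater than $j$ on it. Each point of $O_j(G)$ has a fixed neighborhood that meets no $j$-bad simplex for small $t$. If $\Omega_j^t$ is the union of the simplices that touch a $j$-bad one, dominated convergence gives

$$\limsup_{t\to0}\int_{\Omega_j^t}|\nabla G^t|^2\le\Delta_j(G). \tag{7}$$

**Step 1: a cell.** Let $3\le j\le d$ and $\eta'>0$. We construct a convex polytope $\mathcal D\subset\mathbb R^j\times\mathbb R^{d-j}$ and a regular map $\Psi:\mathcal D\to\mathbb R^j$, with $\Psi(y,z)=y$ on $\partial\mathcal D$, such that

$$\frac1{|\mathcal D|}\int_{\mathcal D}\nabla\Psi\nabla\Psi^\top\preceq\Big(\frac{j-1}{j-2}+\eta'\Big)I,\qquad\int_{\mathcal D\setminus O_{j-1}(\Psi)}|\nabla\Psi|^2\le\eta'|\mathcal D| . \tag{8}$$

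Let $\mathcal P$ be a convex polytope close to the unit ball of $\mathbb R^j$, with gauge $p$. For small $\tau>0$, set $\psi(y)=y/\max(p(y),\tau)$. This map is the identity on $\partial\mathcal P$. It satisfies $|\nabla\psi|\le C/|y|$, which is square integrable since $j\ge3$. As $\mathcal P$ tends to the ball, the gradients of the convex functions $p$ converge almost everywhere to $y/|y|$. Letting also $\tau\to0$, the mean of $\nabla\psi\nabla\psi^\top$ on $\mathcal P$ tends to

$$\frac1{v_j}\int_{|y|\le1}\frac1{|y|^2}\Big(I-\frac{yy^\top}{|y|^2}\Big)dy=\frac j{j-2}\cdot\frac{j-1}j\,I .$$

On $\{p>\tau\}$, the map $\psi$ sends the cone over each facet into that facet. Its energy on $\{p\le\tau\}$ is $O(\tau^{j-2})$. This proves (8) when $j=d$. For $j<d$, take

$$\mathcal D=\mathcal P\times[-R-1,R+1]^{d-j},\qquad\Psi(y,z)=y+\min(1,R+1-|z|_\infty)\,(\psi(y)-y).$$

The region $|z|_\infty>R$ has energy $O(|\mathcal D|/R)$, so (8) holds for large $R$.

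**Step 2: removing one dimension.** Let $G$ be regular, $j\ge3$ and $\eta''>0$. We construct a regular $G'$ with

$$\|G'-G\|_\infty\le\eta'',\qquad\mathbf E(G')\preceq\tfrac{j-1}{j-2}\mathbf E(G)+\eta''I,\qquad\Delta_{j-1}(G')\le\Delta_j(G)+\eta'' . \tag{9}$$

Start from $G^t$ with $t$ small. On each simplex where its rank is exactly $j$, choose orthonormal coordinates $(y,z)\in\mathbb R^j\times\mathbb R^{d-j}$ in which $G^t=By+b$. By Vitali's theorem, finitely many disjoint copies $(y_0,z_0)+r\mathcal D$, with $r$ as small as we wish, fill all but a fraction $\eta'$ of the simplex. On each copy, set

$$G'(y,z)=b+B\Big(y_0+r\,\Psi\Big(\frac{y-y_0}r,\frac{z-z_0}r\Big)\Big).$$

Set $G'=G^t$ elsewhere. The boundary values agree, so $G'$ is regular. On a copy, $\nabla G'\nabla G'^\top=B\nabla\Psi\nabla\Psi^\top B^\top$, and (8) gives the energy bound. Simplices of rank below $j$ contribute nothing to $\Delta_{j-1}(G')$. Those of rank $j$ contribute $O(\eta')$, and those of larger rank are controlled by (7). This proves (9).

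An interpolant $F^t$ has $\Delta_d(F^t)=0$, and it already proves the proposition if $m=d$. Otherwise, apply (9) to it for $j=d,\dots,m+1$. Since $\prod_{j=m+1}^d\frac{j-1}{j-2}=\kappa$, we obtain a regular $G$ that satisfies both required inequalities with $\eta/2$, and has $\Delta_m(G)$ as small as we wish.

**Step 3: removing the defect.** Interpolate once more. Let $\lambda_i$ be the hat function of the vertex $x_i$, and let $\lambda_{(1)}\ge\lambda_{(2)}\ge\cdots$ be the values of the hat functions sorted at each point. Let $w\in[0,1]$ be the sum of the $\lambda_i$ over the vertices of $m$-bad simplices. Define

$$\phi_i=(\lambda_i-w\lambda_{(m+2)})_+,\qquad r(x)=\frac{\sum_i\phi_i(x)\,x_i}{\sum_i\phi_i(x)} .$$

The map $r$ sends each simplex into itself, and is the identity outside $\Omega_m^t$. On a bad simplex we have $w=1$, so at most $m+1$ of the $\phi_i$ are nonzero, and $r(x)$ lies in an $m$-dimensional face. The other simplices already have images of dimension at most $m$ under $G^t$. Thus $G^t\circ r$ takes its values in finitely many polytopes of dimension at most $m$.

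On a given simplex, let $\Sigma$ be the union of the affine subspaces where $m+2$ barycentric coordinates coincide. They have codimension $m+1\ge3$. We have

$$\sum_i\phi_i\ge\lambda_{(1)}-\lambda_{(m+2)}\ge c\operatorname{dist}(x,\Sigma)/t .$$

Since $|\nabla\phi_i|\le C/t$, it follows that $|\nabla r|\le Ct/\operatorname{dist}(x,\Sigma)$. The mean of $|\nabla r|^2$ on the simplex is therefore at most a constant $C(d)$.

The map $G^t\circ r$ is bounded, and locally Lipschitz outside finitely many such subspaces. Almost every line parallel to a coordinate axis misses them, so $G^t\circ r\in H^1$. By (7), its energy on $\Omega^t_m$ is at most $C(d)\Delta_m(G)+o(1)$. It converges uniformly to $G$ as $t\to0$, and is therefore the required map. ∎

The next lemma converts the dimension of the image into a number of supernodes.

**Lemma 4.** *Let $Z\subset\mathbb R^\ell$ be a finite union of convex polytopes of dimension at most $m$. If $s>m$, there is a finite set such that every point of $Z$ is a convex combination of at most $s$ of its elements. If $s\le m$, then for every integer $q\ge2$ the same holds up to an error $Cq^{-s}$, with a set of size at most $Cq^{m-s+1}$. Here $C=C(Z,s,m)$.*

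*Proof.* The first claim is Carathéodory's theorem. For the second, put $k=m-s+1$ and $\Sigma=\{w\in\mathbb R^s:\sum_iw_i=1,\ w_i\ge1/(2s)\}$. Each polytope is contained in an affine image of the $m$-dimensional set $\Sigma\times[-1,1]^k$, so it suffices to treat this set.

Given $(w,y)$, put $r_0=y$. For $i=1,\dots,s$, let $a_i$ be a point of $q^{-i}\mathbb Z^k$ nearest to $r_{i-1}/w_i$, and put $r_i=r_{i-1}-w_ia_i$. Then $|r_i|_\infty\le q^{-i}$ and $|a_i|_\infty\le(2sq+1)q^{-i}$. Each $a_i$ thus ranges over at most $(4sq+3)^k$ values. With $e_i$ the basis vectors of $\mathbb R^s$, we have $\sum_iw_i\,(e_i,a_i)=(w,y-r_s)$. ∎

*Proof of Theorem 3.* Fix $\eta\in(0,1)$, and consider $u\in\mathcal R_K$ with $\mathcal E_N(u)\le1$. We may assume that $\|u\|_N\le C$. This is automatic if $\gamma>0$. If $\gamma=0$, subtract the mean and use $\nu_2\ge c$.

By Lemma 3, there is a degree $p$ such that, for large $N$, each such $u$ satisfies $E_N(u-\bar f)+\|u-\bar f\|_N^2\le\eta^2$ for a polynomial $f$ of degree at most $p$. Let $F$ list the monomials of degree at most $p$, and write $f=a\cdot F$. By Lemma 2, $|a|\le C_p$ and $\mathcal E(f)\le1+C\eta$.

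Apply Proposition 3 to $F$ with accuracy $1/i$, and put $g=a\cdot G$. As $i\to\infty$, the maps $G$ are bounded in $H^1$ and converge uniformly to $F$, hence also weakly in $H^1$. Uniformly in $|a|\le C_p$, we get $\mathcal E(f,g)=\mathcal E(f)+o(1)$ and $\mathcal E(g)\le\kappa\mathcal E(f)+o(1)$. We can therefore fix $i$ such that

$$\mathcal E(f-g/\kappa)=\mathcal E(f)-\frac2\kappa\mathcal E(f,g)+\frac1{\kappa^2}\mathcal E(g)\le1-\frac1\kappa+C\eta .$$

By Lemma 2, the same bound holds for $\mathcal E_N(\bar f-\bar g/\kappa)$, up to $o(1)$.

Now apply Lemma 4 to the polytopes that contain the image of $G$, using at most $n$ points. If $s>m$, the error is zero for large $n$. If $s\le m$, it is $O(n^{-s/(m-s+1)})$, which is $o(h)$ because $\mathcal Ch^m\to\infty$. Let row $j$ of $W$ hold the convex coefficients that approximate $G(\xi_j)$. Then $U=M^{1/2}W$ is a lifting with overlap $s$, and it does not depend on $u$.

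The range of $W$ contains a vector within $o(h)$ of $\bar g$ in the maximum norm. By Lemma 1 iv), the difference has $\mathcal E_N=o(1)$. The triangle inequality now gives

$$\limsup_N\epsilon_K(U)\le\sqrt{1-1/\kappa+C\eta}+C\eta .$$

Let $\eta\to0$, and note that $1-1/\kappa=(d-m)/(d-1)$. ∎

### A.5 Proof of Corollary 1

Part i) is the planar case of Theorem 2 with $s=1$.

For ii), divide $\Omega$ into $\lfloor\sqrt n\rfloor^2$ squares, whose side is $o(h)$. Let $W$ be the indicator matrix of the nonempty squares, and put $Q=(M^{1/2}W)^+$. This is a well-mapped coarsening. In the variable $u$, the operator $\Pi=Q^+Q$ is the $\|\cdot\|_N$-orthogonal projection onto the signals that are constant on each square.

On each square, compare $u$ with its mean over the nodes within distance $h/2$ of the center. There are at least $cNh^2$ such nodes, and each is equal or adjacent to every node of the square. Jensen's inequality gives $\|u-\Pi u\|_N^2\le Ch^2E_N(u)$. By Lemma 1 iv),

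$$\mathcal E_N(u-\Pi u)\le CE_N(u)\quad\text{for all }u. \tag{10}$$

For a polynomial $f$, we have $\|\bar f-\Pi\bar f\|_\infty=o(h)$, so $\mathcal E_N(\bar f-\Pi\bar f)\to0$, uniformly for bounded degree and coefficients. Approximate the unit ball of $\mathcal R_K$ by such polynomials, as in the proof of Theorem 3, and apply (10) to $u-\bar f$. This gives $\limsup_N\epsilon_{L,Q,\mathcal R_K}\le C\eta$ for every $\eta>0$. ∎
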